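\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Fid}{\operatorname{Fid}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ox}{\otimes}
\newcommand{\e}{\epsilon}
\newcommand{\ph}{\varphi}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
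\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}

\title{From Quantum Expanders to Uncertainty Relations with Side Information\\ and Locking Against Quantum Memories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Information locking hides a long, uniformly random message in a quantum state under a short key. In the efficient schemes of Fawzi, Hayden and Sen the key grows with the message, and the security bound tolerates only about as many qubits of quantum memory as there are key bits. We remove both limitations.

For all $1\le k\le n$ and $\e,\delta\in(0,1/2]$, we construct a family of polynomial-size quantum circuits on a system $A$ of $n$ qubits, indexed by a key of at most $d=O_\delta(\log(1/\e))$ bits, with the following property. For any side information $E$, of any finite dimension, with $H_{\min}(A|E)\ge k-n$, applying the circuit and measuring produces at least $(1-\delta)k-d$ bits that are $\e$-close to uniform given $E$ and the key. The key length depends on neither $n$ nor $k$. No family can produce more than $k$ bits, and producing even one requires $\log(1/\e)$ key bits. This answers the question of Berta, Fawzi and Wehner on quantum-to-classical extractors with short seeds. The implied constants are large.

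We deduce an efficient scheme that locks a uniform message of $(1-\delta)(n-q)-O(\log(1/\e))$ bits in $n$ qubits with such a key. It is secure against an eavesdropper who keeps $q$ qubits and unlimited classical information, even if she is later given the key. We also give an efficient encoder for the identification of $n$-qubit states that sends $O(\log(1/\e))$ qubits and, for fixed $\e$, $n+O(\log n\log\log n)$ bits.
\end{abstract}

\section{Introduction}

No quantum state has a predictable outcome for every measurement. If a key selects one measurement from a suitable list, the outcome is therefore random whatever state was prepared, and it can contain far more randomness than the key. Fawzi, Hayden and Sen \cite{FHS} captured a strong form of this effect in the notion of a \emph{metric uncertainty relation}: a family of unitaries on $n$ qubits such that, for every state and on average over the family, the first $m$ measured bits are $\e$-close to uniform. They showed that Haar-random unitaries achieve $m=n-O(\log(1/\e))$ with a key of $O(\log(1/\e))$ bits. Their efficient constructions are more expensive. They use $O(\log(n/\e))$ key bits for $m$ close to $n/4$, and $O(\log n\log(n/\e))$ key bits for $m$ close to $n$.

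The main application is \emph{information locking} \cite{DHLST,HLSW}. A random message is encoded in a basis chosen by the key, and no measurement made without the key reveals much about it. The weak point is the assumption that the eavesdropper measures. If she keeps quantum information instead, the guarantee can fail badly \cite{KRBM}. In the analysis of \cite{FHS}, a memory of $q$ qubits multiplies the error bound by about $2^q$, so every stored qubit has to be paid for in key length.

Handling such an eavesdropper calls for an uncertainty relation in which the measured system $A$ is entangled with an observer $E$. If the entanglement is maximal, the observer can predict every measurement. In general, the amount of private randomness available in $A$ is governed by
\[
k=n+H_{\min}(A|E),
\]
which we call the \emph{surplus} of $A$ relative to $E$. Berta, Fawzi and Wehner \cite{BFW} showed that about $\min(n,k)$ private bits can be obtained, and named the corresponding families quantum-to-classical extractors. All of their keys, including those of their probabilistic construction, are at least as long as the output. They asked whether much shorter keys suffice. The extractors with key length $O(\log(1/\e))$ found later in \cite{BFSS} are not explicit, and their guarantee is for inputs without side information.

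\subsection{Our results}

We show that the key need not grow at all, even when the side information is arbitrary and the unitaries must be efficient. For $k\le n$, we construct a family that extracts $(1-\delta)k-d$ private bits from every state of surplus $k$, with a key of at most
\begin{equation}\label{eq:key}
d=d(\delta,\e):=C\log\frac1\delta\cdot\log\frac{\log(2/\delta)}{\e}
\end{equation}
bits, where $C$ is an absolute constant (Theorem \ref{thm:main}). The surplus may be very small compared with $n$, and for fixed $\delta$ the error may be exponentially small in $k$. For fixed $\delta$, the key length is optimal up to a constant factor, and the output cannot exceed $k$ bits (Proposition \ref{prop:optimal}). Taking $\delta=1/(2k)$ and $\e$ constant gives $k-O(\log k\log\log k)$ private bits from a key of $O(\log k\log\log k)$ bits. We have made no attempt to optimize the constants, which are very large.

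This yields efficient locking of uniformly random messages against any eavesdropper who cannot retain the ciphertext (Corollary \ref{cor:locking}). If her storage preserves the $n$ qubits with entanglement fidelity at most $2^{-k}$, then $(1-\delta)k-d$ message bits are secret. They remain secret when the key is disclosed, in the trace-distance sense that permits their use as a key in other protocols. In particular, for fixed error, a key of constant length protects a message of length $\Omega(n)$ from an eavesdropper who stores $99\%$ of the qubits. Table \ref{tbl} compares the parameters with earlier ones. Unlike the simplest scheme of \cite{FHS}, ours requires the honest parties to have quantum computers.

\begin{table}[t]
\centering\small
\begin{tabular}{|c||c|c|c|c|}
\hline
 & Memory & Size of key & Size of message & Efficient?\\ \hline\hline
\cite{FHS} & $0$ & $O(\log(1/\e))$ & $n-O(\log(1/\e))$ & no\\ \hline
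\cite{FHS} & $0$ & $O_\delta(\log(n/\e))$ & $n/(4+\delta)-O(\log(1/\e))$ & yes\\ \hline
\cite{FHS} & $0$ & $O(\log n\log(n/\e))$ & $n$ & yes\\ \hline
from \cite{BFW} & $q$ & $O(n)$ & $n-q-O(\log(1/\e))$ & yes\\ \hline\hline
Cor.~\ref{cor:locking} & $q$ & $O_\delta(\log(1/\e))$ & $(1-\delta)(n-q)-O(\log(1/\e))$ & yes\\ \hline
Cor.~\ref{cor:locking} & $q$ & $O(\log n\log\frac{\log n}{\e})$ & $n-q-O(\log(1/\e))$ & yes\\ \hline
\end{tabular}
\caption{Locking a uniformly random message in $n$ qubits with error $\e$. The column ``Memory'' gives the number of qubits the eavesdropper may keep. Her classical memory is unlimited.}
\label{tbl}
\end{table}

The same families give efficient encoders for two communication tasks (Theorem \ref{thm:id}). Quantum identification can be performed with $O(\log(1/\e))$ qubits, assisted by classical communication. More generally, any subspace of dimension $2^h$ that is known only to the receiver can be transmitted with $h+O(\log(1/\e))$ qubits and classical communication. The decoders for these two tasks are not claimed to be efficient.

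The proof has three steps. The first is a \emph{splitter}, which uses $O(\log(1/\e))$ key bits to move surplus into a register of a prescribed size and leaves the rest of the surplus in the other qubits. To analyze it, we pass to a purification. There, knowledge of the register by $E$ turns into approximate invariance under a group of unitaries, and a quantum expander shows that two such invariances are incompatible. The second step lets the system generate its own key. Splitters and a unitary $2$-design turn a key into a longer one that is independent of a register set aside in advance. The longer key then controls the entire next stage, including its splitters, so only the first stage needs a key from outside. The third step shows that measuring $m$ of the resulting qubits uses up only about $m$ units of surplus, where the elementary bound gives $2m$. This allows us to repeat the procedure until almost all of the surplus has been extracted.

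\subsection{Related work}

Adamczak \cite{Ada} sharpened the bounds of \cite{FHS} for random unitaries. Dupuis, Florjanczyk, Hayden and Leung \cite{DFHL} studied locking by random unitaries in the presence of entanglement. Dupuis, Fawzi and Wehner \cite{DFW} proved uncertainty relations against nearly complete quantum storage, with an independent choice of basis for each qubit. For classical sources, there are extractors with short seeds that resist quantum side information \cite{DPVR,BT}. Classical extractors, however, need about $\log(n-H_{\min})$ seed bits \cite{NZ,RT}, so they cannot provide a key of constant length. We do not use them.

Several of our ingredients adapt known ideas. The splitter is inspired by the entropy analysis of the zig-zag product \cite{RVW} and by the use of expanders to spread vectors in \cite{GLR}. Aharonov et al.\ \cite{AHLNSV} used quantum expanders to test for maximal entanglement with constant communication. Our expander is a binary variant of those of Margulis \cite{Mar} and Gabber and Galil \cite{GG}, which were quantized by Gross and Eisert \cite{GE}. Using a single seed on all the blocks of a block source \cite{NZ} and extracting repeatedly from what remains \cite{WZ} are standard classical techniques. Feeding each output back as the next seed is also how Coudron and Yuen \cite{CY} obtain unbounded device-independent randomness expansion.

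\subsection{Notation and basic facts}

Logarithms are in base two, and $\E_y$ is the average over a uniformly random $y$. All Hilbert spaces are finite-dimensional. We write $\pi^A$ for the maximally mixed state of $A$. For a vector $\ket\psi$, not necessarily normalized, $\psi^A$ is the marginal of $\proj\psi$ on $A$. The trace norm is $\|\cdot\|_1$ and the Hilbert--Schmidt norm is $\|\cdot\|_2$. Distances between states are measured in trace norm, without a factor $1/2$. A state has \emph{Schmidt number} at most $r$ if it is a mixture of pure states of Schmidt rank at most $r$.

The fidelity of two positive operators is $\Fid(M,N)=\|\sqrt M\sqrt N\|_1$. It is monotone in each argument. By Uhlmann's theorem, it equals the largest overlap between purifications of $M$ and $N$. We also use
\begin{gather}
\Fid\Big(\sum_iM_i,N\Big)\le\sum_i\Fid(M_i,N),\label{eq:subadd}\\
\Fid(M,N)^2\le\tr\sqrt M\sqrt N\le\Fid(M,N)\qquad(\tr M,\tr N\le1),\label{eq:affinity}\\
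\tr M+\tr N-2\Fid(M,N)\le\|M-N\|_1.\label{eq:ps}
\end{gather}
These follow from the subadditivity of $M\mapsto\tr\sqrt M$, H\"older's inequality, and the Powers--St\o rmer inequality, respectively.

A family $\{U_y\}_{y\in\{0,1\}^d}$ of unitaries on $n$ qubits has \emph{key length} $d$. A construction of such families is \emph{efficient} if a deterministic algorithm produces, in time polynomial in $n$, a circuit for $\sum_y\proj y\ox U_y$. The circuit may use work qubits, which start and end in the state $\ket0$.

\section{Uncertainty relations}\label{sec:ur}

\paragraph{Outline of the section.}
Section \ref{sec:background} describes the states we consider, and Section \ref{sec:statements} states the main theorems. Section \ref{sec:tests} collects three lemmas on tests and purifications. The three steps of the construction occupy Sections \ref{sec:splitter}, \ref{sec:growing} and \ref{sec:all}.

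\subsection{Background}\label{sec:background}

\begin{definition}[Source]
Let $A$ consist of $n$ qubits. A positive operator $\rho^{AE}$ with $\tr\rho\le1$ is a \emph{$k$-source on $A$ relative to $E$} if, for some density operator $\sigma^E$,
\[
\rho^{AE}\le2^{n-k}\,\1^A\ox\sigma^E .
\]
\end{definition}

This is the condition $H_{\min}(A|E)\ge k-n$. A pure state $\ket\psi^{AE}$ of Schmidt rank $r$ satisfies $\psi^{AE}\le r\1\ox\psi^E$. Hence every state of Schmidt number at most $2^{n-k}$ is a $k$-source.

Suppose that $A=RA'$, where $R$ has $s$ qubits. Writing $\1^R=2^s\pi^R$ in the definition gives the chain rule
\begin{equation}\label{eq:chain}
\text{a $k$-source on $RA'$ relative to $E$ is a $(k-2s)$-source on $A'$ relative to $RE$.}
\end{equation}

\subsection{Metric uncertainty relations with side information}\label{sec:statements}

Let $A=A_1B$, where $A_1$ consists of the first $m$ qubits. Given $\rho^{AE}$ and a family $\{U_y\}$ of unitaries on $A$, put $\rho_y=U_y\rho U_y^\dagger$. We write $\rho_y^{XBE}$ for the result of measuring $A_1$ in the computational basis, with outcome $X$.

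\begin{definition}[Metric uncertainty relation with side information]
The family $\{U_y\}$ satisfies a \emph{$(k,\e)$-metric uncertainty relation on $m$ qubits} if, for every system $E$ and every $k$-source $\rho^{AE}$,
\begin{equation}\label{eq:mur}
\E_y\big\|\rho_y^{XE}-\pi^X\ox\rho^E\big\|_1\le\e .
\end{equation}
\end{definition}

This is the notion of quantum-to-classical extractor of \cite{BFW}. When $E$ is trivial, \eqref{eq:mur} is the condition that defines an $(\e/2)$-metric uncertainty relation in \cite{FHS}.

\begin{theorem}[Explicit uncertainty relations: arbitrary side information]\label{thm:main}
There is an absolute constant $C$ such that the following holds, with $d$ as in \eqref{eq:key}. For all integers $1\le k\le n$ and all $\e,\delta\in(0,1/2]$, there is an efficient family of unitaries on $n$ qubits, of key length at most $d$, that satisfies a $(k,\e)$-metric uncertainty relation on
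\[
m\ge(1-\delta)k-d
\]
qubits.
\end{theorem}

If the side information is limited in Schmidt number, the additive loss does not depend on $\delta$.

\begin{theorem}[Explicit uncertainty relations: bounded entanglement]\label{thm:rank}
For the same parameters, there is an efficient family of key length at most $d$ such that \eqref{eq:mur} holds for every state $\rho^{AE}$ of Schmidt number at most $2^{n-k}$, with an output length $m$ satisfying
\[
(1-\delta)k-C\log(1/\e)\le m\le k .
\]
\end{theorem}

\begin{proposition}\label{prop:optimal}
Let $1\le k\le n$ be integers and $\e<1$. Suppose that a family satisfies \eqref{eq:mur}, with $m\ge1$, for all pure states of Schmidt rank at most $2^{n-k}$. Then $m\le k$, and the key length is at least $\log(1/\e)$.
\end{proposition}

\begin{proof}
Let $E$ consist of $n-k$ qubits that are maximally entangled with $n-k$ qubits of $A$, the other qubits being in the state $\ket0$. Given $y$ and the outcome $x$, the state of $BE$ is pure, so the state of $E$ has rank at most $2^{n-m}$. Consider the test that checks whether $E$ lies in the support of this state. It accepts $\rho_y^{XE}$ with certainty, and it accepts $\pi^X\ox\rho^E$ with probability at most $2^{k-m}$. Thus $\e\ge2(1-2^{k-m})$, which forces $m\le k$.

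Next, take the input $U_{y_0}^\dagger\ket0$ for a fixed key $y_0$. The term $y=y_0$ in \eqref{eq:mur} equals $2(1-2^{-m})\ge1$, so there must be at least $1/\e$ keys.
\end{proof}

For most of the proof we postpone the measurement and work with the following notion.

\begin{definition}[Decoupler]
A \emph{$(k,m,d,\e)$-decoupler} consists, for every $n\ge k/2$, of a family $\{U_y\}$ on $n$ qubits of key length at most $d$ such that every $k$-source $\rho^{AE}$ satisfies
\begin{equation}\label{eq:dec}
\E_y\big\|\rho_y^{A_1E}-\pi^{A_1}\ox\rho^E\big\|_1\le\e ,
\end{equation}
where $A_1$ consists of the first $m$ qubits.
\end{definition}

A decoupler remains one if $k$ is increased or $m$ is decreased. We will also use the following consequence of the triangle inequality. If $\rho$ is within distance $\gamma$ of a $k$-source, then \eqref{eq:mur} and \eqref{eq:dec} hold for $\rho$ with $\e+2\gamma$ in place of $\e$.

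\subsection{Tests and purifications}\label{sec:tests}

The three lemmas of this section are variants of known facts, and we prove them in Appendix \ref{app:lemmas}. Let $R$ consist of $s$ qubits. A \emph{$\kappa$-test on $R$ relative to $E$} is an operator $0\le T\le\1$ on $RE$ such that $\tr_RT\le2^{\kappa-s}\1^E$. Let $\eta_\kappa(\rho^{RE})$ be the maximum of $\tr\rho T$ over all $\kappa$-tests. The first lemma uses the smoothing argument of Datta and Renner \cite{DR}.

\begin{lemma}\label{lem:smooth}
Every positive operator $\rho^{RE}$ with $\tr\rho\le1$ is within distance $3\sqrt{\eta_\kappa(\rho)}$ of a $\kappa$-source.
\end{lemma}

The second lemma expresses the monogamy of entanglement. After a test on $RE$ has been passed, $R$ has little correlation with any other system.

\begin{lemma}\label{lem:monogamy}
Let $\ket\psi$ be a vector in $REG$, and let $S\ge0$ be an operator on $RE$ with $\tr_RS^2\le a\1^E$. Then $\ket\ph=S\ket\psi$ satisfies $\ph^{RG}\le a\,\1^R\ox\psi^G$.
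\end{lemma}

The third is one direction of the duality between min- and max-entropy \cite{KRS}.

\begin{lemma}\label{lem:duality}
Let $\ket\psi$ be a vector in $AEF$ such that $\psi^{AE}$ is a $k$-source. Then $\Fid(\psi^{AF},\pi^A\ox\omega^F)\le2^{-k/2}$ for all $\omega\ge0$ with $\tr\omega\le1$.
\end{lemma}

\subsection{Moving surplus into a small register}\label{sec:splitter}

We need an efficient quantum expander whose second singular value is an inverse power of its degree. A self-contained construction is given in Appendix \ref{app:expander}.

\begin{lemma}[Quantum expander]\label{lem:expander}
For all integers $w\ge1$ and $r\ge2w$, there is an efficient family $\{V_g\}_{g\in\{0,1\}^{6w}}$ of unitaries on $r$ qubits such that the map $\cT(O)=\E_gV_g^\dagger OV_g$ satisfies
\[
\|\cT(O)\|_2\le2^{1-w/2}\|O\|_2\qquad\text{whenever }\tr O=0 .
\]
\end{lemma}

\begin{proposition}[Splitter]\label{prop:splitter}
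Let $\ell\ge10$ and $\kappa\ge6\ell$ be integers, and let $112\kappa\le k\le2n$. Let $R$ consist of the first $48\kappa$ of the $n$ qubits of $A$. There is an efficient family $\{U_y\}$ on $A$, of key length $5\ell$, such that for every $k$-source $\rho^{AE}$, the distance from $\rho_y^{RE}$ to the set of $\kappa$-sources on $R$ relative to $E$ is at most $2^{-\ell}$ on average over $y$.
\end{proposition}

\begin{proof}
Put $s=48\kappa$, $w=4\kappa$ and $A=RA'$. The system $A'$ has $n-s\ge8\kappa=2w$ qubits, so Lemma \ref{lem:expander} applies to it. Index the unitaries $V_g$ by the field $\FF$ with $2^{6w}=2^{s/2}$ elements, and the computational basis of $R$ by $\FF^2$. The key $y$ ranges over $t=2^{5\ell}$ distinct elements of $\FF$. We define
\[
U_y=\sum_{a,b\in\FF}\proj{a,b}^R\ox V_{a+yb}^{A'} .
\]
This family is efficient: one computes $a+yb$ in work qubits, applies the controlled expander, and uncomputes.

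Let $\ket\psi^{AEF}$ be a purification of $\rho$. For an operator $O$ on $AF$, define
\[
\cD_y(O)=U_y^\dagger\big(\pi^R\ox\tr_R[U_yOU_y^\dagger]\big)U_y,\qquad\cD(O)=\pi^A\ox\tr_AO .
\]
These maps are orthogonal projections for the Hilbert--Schmidt inner product. The range of $\cD_y$ is the algebra of operators $U_y^\dagger(\1^R\ox O^{A'F})U_y$, which contains the range of $\cD$.

We first bound the angle between two of these algebras. Let $y\ne y'$, and let $O=U_y^\dagger(\1\ox O_1)U_y$ and $O'=U_{y'}^\dagger(\1\ox O_2)U_{y'}$ be annihilated by $\cD$. This means that $\tr_{A'}O_1=\tr_{A'}O_2=0$. For uniform $(a,b)$, the elements $a+yb$ and $a+y'b$ are independent and uniform. Therefore
\begin{equation}\label{eq:angle}
|\tr O^\dagger O'|=2^s\,\big|\tr\big[(\cT\ox\id)(O_1)^\dagger\,(\cT\ox\id)(O_2)\big]\big|\le2^{2-w}\|O\|_2\|O'\|_2 .
\end{equation}
Here Lemma \ref{lem:expander} is applied to each block of $O_1$ and $O_2$ with respect to a basis of $F$.

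Now put $\tau_y=\cD_y(\psi^{AF})$. We claim that
\begin{equation}\label{eq:far}
\Fid(\tau_y,\tau_{y'})\le\sqrt5\cdot2^{-2\kappa}\qquad(y\ne y').
\end{equation}
Depolarizing $R$ is the same as applying a uniformly random Pauli operator to it. So $\tau_y$ is the average of $4^s$ conjugates of $\psi^{AF}$ by unitaries on $A$. By \eqref{eq:subadd} and Lemma \ref{lem:duality}, every density operator $\omega^F$ satisfies
\[
\Fid(\tau_y,\pi^A\ox\omega)\le4^s\cdot2^{-s}\cdot2^{-k/2}=2^{s-k/2}.
\]
The operator $\cD(\sqrt{\tau_y})$ is positive and acts trivially on $A$. It can thus be written as $\mu\sqrt{\pi^A\ox\omega}$, where $\mu=\|\cD(\sqrt{\tau_y})\|_2$ and $\omega$ is a density operator. Using \eqref{eq:affinity}, we get
\[
\mu=\tr\sqrt{\tau_y}\sqrt{\pi^A\ox\omega}\le2^{s-k/2}.
\]
The operator $\sqrt{\tau_y}$ belongs to the range of $\cD_y$ and has Hilbert--Schmidt norm at most $1$. Decompose it into $\cD(\sqrt{\tau_y})$ and the orthogonal remainder, and do the same for $y'$. By \eqref{eq:angle},
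\[
\tr\sqrt{\tau_y}\sqrt{\tau_{y'}}\le2^{2s-k}+2^{2-w}\le5\cdot2^{-4\kappa}.
\]
Together with \eqref{eq:affinity}, this proves \eqref{eq:far}.

For each $y$, let $T_y$ be a $\kappa$-test that attains $\eta_y:=\eta_\kappa(\rho_y^{RE})$, and let $\ket{\ph_y}=U_y^\dagger\sqrt{T_y}\,U_y\ket\psi$. Lemma \ref{lem:monogamy}, applied to $U_y\ket\psi$ with $G=A'F$, gives $\ph_y^{AF}\le2^\kappa\tau_y$. By Uhlmann's theorem and \eqref{eq:far},
\[
|\braket{\ph_y}{\ph_{y'}}|\le2^\kappa\Fid(\tau_y,\tau_{y'})\le\sqrt5\cdot2^{-\kappa}\qquad(y\ne y').
\]
The Gram matrix of the vectors $\ket{\ph_y}$ therefore has norm at most $1+t\sqrt5\,2^{-\kappa}\le2$. Since $\sqrt{T_y}\ge T_y$, we have $\braket\psi{\ph_y}\ge\eta_y$, and hence
\[
\sum_y\eta_y^2\le\sum_y|\braket\psi{\ph_y}|^2\le2 .
\]
By Lemma \ref{lem:smooth} and concavity, the average distance to a $\kappa$-source is at most $3(2/t)^{1/4}$. This is at most $2^{-\ell}$ because $\ell\ge10$.
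\end{proof}

\subsection{Growing the key}\label{sec:growing}

We use the following published result, in which the key is longer than the output.

\begin{lemma}[Decoupling by a $2$-design \cite{DBWR,CLLW}]\label{lem:design}
For every $s\ge1$, there is an efficient family $\{W_z\}$ on $s$ qubits, of key length $5s$, such that for every $\kappa$-source $\rho^{RE}$ on $s$ qubits and every $u\le s$,
\[
\E_z\big\|(W_z\rho W_z^\dagger)^{R_1E}-\pi^{R_1}\ox\rho^E\big\|_1\le2\cdot2^{u-\kappa/2},
\]
where $R_1$ consists of the first $u$ qubits.
\end{lemma}

Indeed, the one-shot decoupling theorem \cite{DBWR} gives the bound $2^{u-\kappa/2}$ for any exact unitary $2$-design. The Clifford design of \cite{CLLW} is built from the Pauli operators and $\mathrm{SL}_2(\FF_{2^s})$, and has $2^{5s}-2^{3s}$ elements. Indexing it by $5s$ bits, with each element listed once or twice, costs at most a factor of two.

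Splitters allow one $2$-design key to serve many blocks.

\begin{lemma}[One stage]\label{lem:stage}
For all integers $L\ge2$ and $\ell\ge10$, there is a decoupler $\mathsf B(L,\ell)$ with parameters
\[
\big(448L^2\ell,\ \ L^2\ell,\ \ 965L\ell,\ \ 3L2^{-\ell}\big).
\]
\end{lemma}

\begin{proof}
Put $u=L\ell$ and $\kappa=4u$. Apply the splitter with parameters $\kappa$ and $\ell$ to obtain a register $R_1$ of $192u$ qubits. Apply it to the remaining qubits, with an independent key, to obtain $R_2$, and continue up to $R_L$. By \eqref{eq:chain}, the input of the $j$th splitter is a source relative to $R_1\cdots R_{j-1}E$, with parameter at least
\[
448Lu-384u(j-1)\ge448u=112\kappa .
\]
It also has at least half this many qubits, so Proposition \ref{prop:splitter} applies. Later splitters do not change the marginal on $R_1\cdots R_jE$. This marginal is therefore within average distance $2^{-\ell}$ of a $\kappa$-source on $R_j$ relative to $R_1\cdots R_{j-1}E$.

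Now choose a single independent key $z$ and apply the unitary $W_z$ of Lemma \ref{lem:design} to every $R_j$. Let $O_j$ consist of the first $u$ qubits of $R_j$, and move $O_1\cdots O_L$ to the front. Denote the resulting operator by $\xi$. For fixed keys, the triangle inequality gives
\[
\big\|\xi^{O_1\cdots O_LE}-\pi\ox\rho^E\big\|_1\le\sum_{j=1}^L\big\|\xi^{O_1\cdots O_jE}-\pi^{O_j}\ox\xi^{O_1\cdots O_{j-1}E}\big\|_1 .
\]
The $j$th term does not decrease if we replace $O_1,\dots,O_{j-1}$ by $R_1,\dots,R_{j-1}$. After this replacement, it is unaffected by the unitaries applied to $R_1,\dots,R_{j-1}$. Its average is thus at most $2\cdot2^{u-2u}+2\cdot2^{-\ell}\le3\cdot2^{-\ell}$. The total key length is $5L\ell+960u=965L\ell$.
\end{proof}

The next lemma replaces the entire key of one decoupler by the output of another.

\begin{lemma}[Composition]\label{lem:compose}
Let $\mathsf D_i$ be a $(k_i,m_i,d_i,\e_i)$-decoupler for $i=1,2$. Assume that $m_1\ge d_2$, and that $\ell\ge10$ and $k_2\ge6\ell$ are integers. Then there is a decoupler $\mathsf D_1\to_\ell\mathsf D_2$ with parameters
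\[
\big(k_1+112k_2,\ \ m_2,\ \ d_1+5\ell,\ \ \e_1+\e_2+2\cdot2^{-\ell}\big).
\]
\end{lemma}

\begin{proof}
Apply the splitter with $\kappa=k_2$ and key $y$, and write $A=RA'$. The register $R$ has at least $k_2/2$ qubits, and $A'$ has at least $k_1/2$ qubits. By \eqref{eq:chain}, $\rho_y$ is a $k_1$-source on $A'$ relative to $RE$, for every $y$. Apply $\mathsf D_1$ to $A'$ with an independent key. Let $Z$ consist of as many of its output qubits as $\mathsf D_2$ has key bits. On average over the key of $\mathsf D_1$, the marginal on $ZRE$ is within $\e_1$ of $\pi^Z\ox\rho_y^{RE}$.

Finally, apply $\sum_z\proj z^Z\ox U_z^R$, where $\{U_z\}$ is the family of $\mathsf D_2$, and output the first $m_2$ qubits of $R$. On the operator $\pi^Z\ox\rho_y^{RE}$, this amounts to running $\mathsf D_2$ on $\rho_y^{RE}$ with a uniform and independent key. By Proposition \ref{prop:splitter}, $\rho_y^{RE}$ is within average distance $2^{-\ell}$ of a $k_2$-source. So this step contributes an average error of at most $\e_2+2\cdot2^{-\ell}$.
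\end{proof}

Each composition multiplies the required surplus by a constant, so a long chain of stages extracts only a vanishing fraction of it. However, the key grows faster than this loss accumulates. The chain therefore produces enough key for one last stage, which is composed only once.

\begin{proposition}\label{prop:constant}
There are absolute constants $c\in(0,1)$ and $C_0\ge1$ such that, for every integer $\ell\ge1$ and every $k\ge C_0\ell$, there is an efficient $(k,\lfloor ck\rfloor,C_0\ell,2^{-\ell})$-decoupler.
\end{proposition}

\begin{proof}
Assume first that $\ell\ge10$. Fix $L=2^{30}$ and an integer $J\ge0$, and put $\ell_j=2^{20j}\ell$. Define
\[
\mathsf C_J=\mathsf B(L,\ell_J),\qquad\mathsf C_j=\mathsf B(L,\ell_j)\to_{\ell_j}\mathsf C_{j+1}\quad(0\le j<J).
\]
The key length of $\mathsf C_j$ is at most $965L\ell_j+5\ell_j\le1000L\ell_j$. Since $L^2\ell_j\ge1000L\ell_{j+1}$, all the compositions are allowed. The surplus $k_j$ required by $\mathsf C_j$ satisfies
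\[
k_j=448L^2\ell_j+112k_{j+1}\le113k_{j+1}.
\]
As $113<2^7$ and $\sum_j2^{-\ell_j}\le2\cdot2^{-\ell}$, it follows that $\mathsf C_0$ is a decoupler with parameters
\[
\big(448\cdot2^{27J}L^2\ell,\ \ 2^{20J}L^2\ell,\ \ 1000L\ell,\ \ 2(3L+2)2^{-\ell}\big).
\]

The last stage is $\mathsf B'=\mathsf B(2^{14J}L,4^J\ell)$. It outputs $M_J:=2^{30J}L^2\ell$ qubits from surplus $448M_J$. Its key length is $965\cdot2^{16J}L\ell$, which is at most the output length of $\mathsf C_0$. Its error is at most $3L2^{-\ell}$, because $4^J\ell\ge\ell+14J$. Hence $\mathsf C_0\to_\ell\mathsf B'$ is a decoupler with parameters
\[
\big(2^{16}M_J,\ \ M_J,\ \ 2^{40}\ell,\ \ 2^{34-\ell}\big),
\]
where we used $113\cdot448<2^{16}$ and $9L+6<2^{34}$. Given $k\ge2^{76}\ell$, take the largest $J$ such that $2^{16}M_J\le k$. Then $M_J\ge2^{-46}k$. For an arbitrary $\ell\ge1$, apply this construction with $\ell+34\le35\ell$ in place of $\ell$.

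On $n\ge k/2$ qubits, the circuit consists of $O(n)$ splitters, $2$-designs and permutations of qubits. Each splitter and each $2$-design reads its key either from the external key or from some of the $n$ qubits, and has size polynomial in $n$. So the construction is efficient.
\end{proof}

\subsection{Extracting almost all of the surplus}\label{sec:all}

We now measure the output of a decoupler, add the outcome $X$ to the side information, and start again on the unmeasured qubits with a fresh key. If $X'$ denotes all the later outcomes, then for fixed keys
\begin{equation}\label{eq:hybrid}
\|\rho^{XX'E}-\pi^{XX'}\ox\rho^E\|_1\le\|\rho^{XE}-\pi^X\ox\rho^E\|_1+\|\rho^{XX'E}-\pi^{X'}\ox\rho^{XE}\|_1 .
\end{equation}
Later unitaries do not touch the measured qubits, so all measurements can be deferred to the end. The resulting family has the form required in Section \ref{sec:statements}.

It remains to determine how much surplus survives each round. The chain rule \eqref{eq:chain} guarantees only $k-2m$, which would limit the total output to $k/2$. For bounded Schmidt number, the better value $k-m$ is immediate.

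\begin{proof}[Proof of Theorem \ref{thm:rank}]
A unitary on $A$, followed by a measurement of $m$ qubits whose outcome is given to $E$, does not increase the Schmidt number. After $m$ qubits have been measured, the Schmidt number is thus at most $2^{(n-m)-(k-m)}$, and the state is a $(k-m)$-source.

Put $N=\lceil(2/c)\ln(1/\delta)\rceil$ and $\ell=\lceil\log(2N/\e)\rceil$. Choose a constant $C'\ge\max(C_0,1/c)$ such that
\[
\sum_{g\in\mathbb Z,\ g>C'\log(1/\e)}2^{1-g/C_0}\le\e/2\qquad\text{for all }\e\le1/2 .
\]
Start with $k_0=k$. As long as $k_j>\max(\delta k,C'\log(1/\e))$, apply Proposition \ref{prop:constant} with surplus $k_j$ and with $\ell_j=\min(\ell,\lfloor k_j/C_0\rfloor)$. Measure the $m_j=\lfloor ck_j\rfloor\ge ck_j/2$ output qubits, and set $k_{j+1}=k_j-m_j$.

There are at most $N$ rounds, so the key length is at most $C_0N\ell$. This is at most $d$ if $C$ is large enough. The $k_j$ are distinct integers, so by \eqref{eq:hybrid} the error is at most
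\[
\sum_j2^{-\ell_j}\le N2^{-\ell}+\sum_j2^{1-k_j/C_0}\le\e .
\]
The output length is $k$ minus the final value of $k_j$, which gives the stated bounds.
\end{proof}

For general side information, we show that the surplus also drops by little more than $m$. The idea is to use the guarantee of the decoupler a second time, now against the purifying system.

\begin{lemma}[Surplus after a measurement]\label{lem:survive}
Let $k\le n$ and $m\le k/2$. Let $\{U_y\}$ be the family on $n$ qubits of a $(k/2,m,d',2^{-8\ell})$-decoupler, and let $\rho^{AE}$ be a $k$-source. Put $k'=k-m-8\ell$. Then $\rho_y^{XBE}$ is within average distance $4\cdot2^{-\ell}$ of a $k'$-source on $B$ relative to $XE$.
\end{lemma}

\begin{proof}
Let $T_y$ be a $k'$-test on $B$ relative to $XE$ that attains $\eta_y:=\eta_{k'}(\rho_y^{XBE})$. Since $X$ is classical, we may assume that
\[
T_y=\sum_x\proj x\ox T_{y,x},\qquad\tr_BT_{y,x}\le a\1^E,\qquad a:=2^{k-n-8\ell}\le1 .
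\]
We regard $T_y$ as an operator on $A_1BE$ and put $S=\E_yU_y^\dagger T_yU_y$. Let $\ket\psi^{AEF}$ purify $\rho$, and let $\ket\ph=S\ket\psi$. Then $\E_y\eta_y=\bra\psi S\ket\psi$, so
\begin{equation}\label{eq:bilinear}
\big(\E_y\eta_y\big)^2\le\bra\psi S^2\ket\psi=\E_y\bra\psi U_y^\dagger T_yU_y\ket\ph .
\end{equation}

The vector $\ket\ph$ does not depend on the key. Moreover, $\tr_AS^2\le\tr_AS\le2^m\1^E$, so Lemma \ref{lem:monogamy} gives $\ph^{AF}\le2^m\1^A\ox\psi^F$. Thus $\ph^{AF}$ is an $(n-m)$-source relative to $F$, and $n-m\ge k/2$. The decoupler therefore guarantees that the numbers
\[
\gamma_y=\big\|(U_y\ph U_y^\dagger)^{A_1F}-\pi^{A_1}\ox\ph^F\big\|_1
\]
have average at most $2^{-8\ell}$. We may enlarge $E$ if necessary, extending the tests by zero. By Uhlmann's theorem and \eqref{eq:ps}, there are then vectors $\ket{\chi_y}$ in $AEF$ such that
\begin{equation}\label{eq:chi}
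\chi_y^{A_1F}=\pi^{A_1}\ox\ph^F,\qquad\big\|\ket{\chi_y}-U_y\ket\ph\big\|^2\le\gamma_y .
\end{equation}

Write $\ket{\chi_y}=\sum_x\ket x\ket{\chi_{y,x}}$, so that $\chi_{y,x}^F=2^{-m}\ph^F$. Let $\ket{\theta_y}=T_y\ket{\chi_y}$. The $x$th diagonal block of $\theta_y^{AF}$ is the marginal on $BF$ of $T_{y,x}\ket{\chi_{y,x}}$. By Lemma \ref{lem:monogamy}, this block is at most $a2^{-m}\1^B\ox\ph^F$. A positive operator with $2^m\times2^m$ blocks is at most $2^m$ times its block-diagonal part. Hence
\[
\theta_y^{AF}\le a\,\1^A\ox\ph^F=2^{k-8\ell}\,\pi^A\ox\ph^F .
\]
Uhlmann's theorem and Lemma \ref{lem:duality} now give
\[
|\bra\psi U_y^\dagger T_y\ket{\chi_y}|\le2^{k/2-4\ell}\cdot2^{-k/2}=2^{-4\ell}.
\]
Combining this with \eqref{eq:bilinear} and \eqref{eq:chi}, we obtain
\[
\big(\E_y\eta_y\big)^2\le2^{-4\ell}+\E_y\sqrt{\gamma_y}\le2\cdot2^{-4\ell}.
\]
By Lemma \ref{lem:smooth} and concavity, the average distance to a $k'$-source is at most $3\cdot2^{1/4}\cdot2^{-\ell}\le4\cdot2^{-\ell}$.
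\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $N=\lceil(4/c)\ln(1/\delta)\rceil$, $\ell=\lceil\log(9N/\e)\rceil$ and $C_1=\max(16C_0,2/c)$. Start with $k_0=k$ and $n_0=n$. As long as $k_j>\max(\delta k,C_1\ell)$, take the decoupler of Proposition \ref{prop:constant} with surplus $k_j/2$ and error $2^{-8\ell}$, and apply it to the $n_j$ unmeasured qubits. Measure its $m_j=\lfloor ck_j/2\rfloor\ge ck_j/4$ output qubits, and set
\[
n_{j+1}=n_j-m_j,\qquad k_{j+1}=k_j-m_j-8\ell .
\]
The inequalities $0\le k_j\le n_j$ are preserved. Since $k_{j+1}\le(1-c/4)k_j$, there are at most $N$ rounds.

Let $e_j$ be the supremum of the left-hand side of \eqref{eq:mur}, for the family formed by rounds $j,j+1,\dots$, over all $k_j$-sources on $n_j$ qubits. After the last round this quantity is zero. By \eqref{eq:hybrid} and Lemma \ref{lem:survive},
\[
e_j\le2^{-8\ell}+2\cdot4\cdot2^{-\ell}+e_{j+1}.
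\]
Thus $e_0\le9N2^{-\ell}\le\e$. The key length is at most $8C_0N\ell$, and the output length is
\[
\sum_jm_j\ge k-\max(\delta k,C_1\ell)-8N\ell .
\]
Finally, $N\ell=O\big(\log(1/\delta)\log(\log(2/\delta)/\e)\big)$, so both bounds are as claimed if $C$ is large enough.
\end{proof}

\begin{remark}[Link to low-distortion embeddings]
Fix $\e$, and apply Theorem \ref{thm:rank} with $k=n$ and $\delta=1/(2n)$. Let $t$ be the number of keys. The isometry $\ket\psi\mapsto t^{-1/2}\sum_y\ket y\,U_y\ket\psi$ cuts a unit vector into $D=t2^m$ blocks, whose dimension is bounded in terms of $\e$. By \eqref{eq:ps}, the sum of the Euclidean norms of the blocks lies between $(1-\e/2)\sqrt D$ and $\sqrt D$. Now embed each block into $\ell_1$ by a fixed map of distortion $1+\e$. For $M=2^n$, this gives an explicit embedding of $\ell_2^M$ into $\ell_1^{M'}$, with distortion $1+O(\e)$ and $M'=M(\log M)^{O_\e(\log\log\log M)}$. The embedding of Indyk \cite{Ind}, on which \cite{FHS} is based, has $M'=M2^{(\log\log M)^{O(1)}}$ and distortion $1+o(1)$.
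\end{remark}

\section{Locking against quantum memories}\label{sec:locking}

\subsection{Background}

The sender encodes a uniformly random message $x\in\{0,1\}^m$ under a uniformly random key $y$ into a ciphertext $\cE(x,y)$ of $n$ qubits. The eavesdropper intercepts all of it. Everything she does before she learns anything about the key or the message is described by a channel $\cN$, whose output $E$ is what she retains. Her computational power is unlimited.

Let $\ket\Phi$ be the maximally entangled state of two systems of $n$ qubits. We call $\cN$ \emph{$k$-lossy} if
\[
\bra\Phi(\id\ox\mathcal R\circ\cN)(\proj\Phi)\ket\Phi\le2^{-k}
\]
for every recovery channel $\mathcal R$. We say that $\cN$ \emph{stores $q$ qubits} if its output consists of $q$ qubits and a classical register of any size.

\begin{definition}[Locking against a class of channels]
An encoding $\cE$ is \emph{$\e$-locking} against a class of channels if the following conditions hold.
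\begin{itemize}
\item For every $y$, the states $\cE(x,y)$ with $x\in\{0,1\}^m$ have mutually orthogonal supports.
\item For every $\cN$ in the class, $\E_{x,y}\|\cN(\cE(x,y))-\cN(\pi)\|_1\le\e$.
\end{itemize}
\end{definition}

The second condition says that the joint state of the message, the key and $E$ is within $\e$ of a state in which all three are independent. No later processing can increase this distance. The restriction on the eavesdropper is therefore needed at a single moment only. Afterwards, the key can be published and the message can be used as a one-time pad.

\subsection{Locking from an uncertainty relation with side information}

\begin{corollary}[Explicit locking schemes]\label{cor:locking}
Let $\e,\delta\in(0,1/2]$, and let $d$ be as in \eqref{eq:key}. In each of the following cases, there is an $\e$-locking scheme for uniformly random messages, with a ciphertext of $n$ qubits, a key of at most $d$ bits, and encoding and decoding circuits of polynomial size.
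\begin{enumerate}
\item Against all $k$-lossy channels, for an integer $1\le k\le n$, with a message of at least $(1-\delta)k-d$ bits.
\item Against all channels that store $q<n$ qubits, with a message of at least $(1-\delta)(n-q)-C\log(1/\e)$ bits.
\end{enumerate}
\end{corollary}

\begin{proof}
Take the family of Theorem \ref{thm:main} in the first case, and that of Theorem \ref{thm:rank} with $k=n-q$ in the second. Up to complex conjugation, we use the encoding of \cite{FHS}:
\[
\cE(x,y)=U_y^{\mathsf T}\big(\proj x\ox\pi^B\big)\overline{U_y}.
\]
The receiver applies $\overline{U_y}$ and measures the first $m$ qubits. Circuits for $U_y^{\mathsf T}$ and $\overline{U_y}$ are obtained gate by gate from a circuit for $U_y$.

Let $\rho^{AE}=(\id\ox\cN)(\proj\Phi)$. Applying $U_y$ to the first half of $\ket\Phi$ and measuring $A_1$ gives a uniform outcome $x$ and leaves the second half in the state $\cE(x,y)$. Consequently,
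\[
\E_{x,y}\|\cN(\cE(x,y))-\cN(\pi)\|_1=\E_y\|\rho_y^{XE}-\pi^X\ox\rho^E\|_1 .
\]
K\"onig, Renner and Schaffner \cite{KRS} proved that
\[
2^{-H_{\min}(A|E)}=2^n\max_{\mathcal R}\bra\Phi(\id\ox\mathcal R)(\rho)\ket\Phi .
\]
So if $\cN$ is $k$-lossy, then $\rho$ is a $k$-source. If $\cN$ stores $q$ qubits, then conditioning on the classical register shows that $\rho$ has Schmidt number at most $2^q$. In both cases, \eqref{eq:mur} applies.
\end{proof}

\begin{remark}
The last row of Table \ref{tbl} is the second case with $\delta=1/(2n)$. For $q=0$, the family is a metric uncertainty relation in the sense of \cite{FHS}. By their reduction, the scheme then also meets their definition of locking, which bounds the leakage for each individual measurement outcome. We thus obtain efficient locking in that sense at any fixed rate below one, with a key of $O(\log(1/\e))$ bits, provided that $n$ is at least a sufficiently large multiple of $\log(1/\e)$.
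\end{remark}

\section{Identification and transmission of unknown subspaces}\label{sec:id}

In \emph{quantum identification} \cite{Win,HW}, the sender holds one copy of an $n$-qubit state $\ket\psi$, and the receiver has a classical description of a state $\ket\ph$. After a single message, the receiver must accept with probability within $\e$ of $|\braket\ph\psi|^2$. For constant $\e$, the efficient encoder of \cite{FHS} sends $n$ bits and $O(\log^2n)$ qubits. In the related task of Hayden and Penington \cite{HP}, the receiver knows a subspace that contains the input and must recover the input itself. The sender does not know the subspace.

\begin{theorem}\label{thm:id}
Let $n\ge2$, $\e\in(0,1/2]$ and $d_n=d(1/(2n),\e)=O(\log n\cdot\log(\log(4n)/\e))$. For every integer $0\le h<n$, there is an encoder $\mathcal M$ on $n$ qubits, with a circuit of polynomial size, that outputs at most $h+O(\log(1/\e))$ qubits and at most $n-h+d_n$ classical bits, and that has the following properties.
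\begin{enumerate}
\item It permits quantum identification with error at most $4\e$. In particular, this holds for $h=0$.
\item For every subspace $S$ of dimension at most $2^h$, there is a decoder $\mathcal R_S$ such that $\mathcal R_S\circ\mathcal M$, restricted to $S$, is within $2\sqrt\e$ of the identity in diamond norm.
\end{enumerate}
\end{theorem}

\begin{proof}
Use Theorem \ref{thm:rank} with $k=n-h$ and $\delta=1/(2n)$. The encoder chooses $y$ at random, applies $U_y$, measures $X$, and sends $y$, $X$ and $B$. The bounds on the communication follow from the bounds on $m$.

Let $t$ be the number of keys and $D=t2^m$. For a vector $\ket v$ and a label $a=(y,x)$, put $\ket{v_a}=t^{-1/2}\bra xU_y\ket v\in B$. The map $V\ket v=\sum_a\ket a\ket{v_a}$ is an isometry. With trivial $E$, inequality \eqref{eq:mur} reads
\begin{equation}\label{eq:blocks}
\sum_a\Big|\|v_a\|^2-\frac{\|v\|^2}D\Big|\le\e\|v\|^2 .
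\end{equation}
For identification we use the decoder of \cite{FHS}, which on receiving $a$ projects $B$ onto the span of $\ket{\ph_a}$. Let $P$ be the direct sum of these projectors, so that $PV\ket\ph=V\ket\ph$. Write $\ket\psi=\alpha\ket\ph+\beta\ket\xi$, where $\ket\xi$ is a unit vector orthogonal to $\ket\ph$. The acceptance probability is
\[
\|PV\psi\|^2=|\alpha|^2+|\beta|^2\|PV\xi\|^2 .
\]
Applying \eqref{eq:blocks} to the four vectors $\ket\ph+i^j\ket\xi$ and using polarization gives $\sum_a|\braket{\ph_a}{\xi_a}|\le2\e$. Write $|\braket{\ph_a}{\xi_a}|=c_a\|\ph_a\|\|\xi_a\|$ with $c_a\in[0,1]$, where $c_a=0$ if one of the two vectors vanishes. Then
\[
\|PV\xi\|^2=\sum_ac_a^2\|\xi_a\|^2\le\sum_a|\braket{\ph_a}{\xi_a}|+\sum_a\big|\|\xi_a\|^2-\|\ph_a\|^2\big|\le4\e ,
\]
which proves the first property.

For the second property, note that the channel complementary to $\mathcal M$ outputs the classical pair $(y,X)$. Every pure state supported on $S\ox E$ has Schmidt rank at most $2^h$. By \eqref{eq:mur}, the restriction of the complementary channel to $S$ is therefore within $\e$, in diamond norm, of a channel with constant output. The information--disturbance theorem of Kretschmann, Schlingemann and Werner \cite{KSW} states that a channel with this property can be reversed up to an error $2\sqrt\e$ in diamond norm.
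\end{proof}

\section{Conclusion}

A key of $O(\log(1/\e))$ bits is enough to extract, efficiently and in the presence of arbitrary quantum side information, any fixed fraction of a surplus $k\le n$, up to an additive loss of the order of the key length. As a result, locking does not have to assume that the eavesdropper measures the ciphertext. It is enough that she cannot keep all of it.

Several questions remain. Our key length grows with $1/\delta$, and we do not know whether this is necessary in the presence of quantum side information. An efficient family in which both the key length and the loss are $O(\log(1/\e))$ would give explicit almost Euclidean subspaces of $\ell_1$ of proportional dimension. We have not treated the range $k>n$, where one would like to measure all $n$ qubits. Finally, it would be useful to obtain reasonable constants, and to know whether a key of constant length can defeat a memory of linear size when the honest parties handle only one qubit at a time.

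\appendix

\section{Proofs of the lemmas on tests and purifications}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
Put $\eta=\eta_\kappa(\rho)$. By the minimax theorem,
\[
\min_\sigma\tr\big(\rho-2^{s-\kappa}\1\ox\sigma\big)_+=\max_{0\le T\le\1}\Big(\tr\rho T-2^{s-\kappa}\|\tr_RT\|_\infty\Big),
\]
where $\sigma$ ranges over density operators. The expression on the right is negative unless $T$ is a $\kappa$-test, so the maximum is at most $\eta$. Hence $\rho\le M+N$, where $M=2^{s-\kappa}\1\ox\sigma$ for some $\sigma$, and $N\ge0$ has trace at most $\eta$.

Let $G=M^{1/2}(M+N)^{-1/2}$, with the inverse taken on the support. This is a contraction, and $G\rho G^\dagger\le M$. So $G\rho G^\dagger$ is a $\kappa$-source. Put $\bar G=(G+G^\dagger)/2\le\1$, and let $\ket\psi$ purify $\rho$. Then
\begin{align*}
\|\ket\psi-G\ket\psi\|^2&\le2\tr(\1-\bar G)\rho\le2\tr(\1-\bar G)(M+N)\\
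&=2\tr(M+N)-2\tr M^{1/2}(M+N)^{1/2}\le2\tr N,
\end{align*}
where the last step uses $(M+N)^{1/2}\ge M^{1/2}$. It follows that $\|\rho-G\rho G^\dagger\|_1\le2\sqrt{2\eta}\le3\sqrt\eta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:monogamy}]
With respect to a basis of $R$, write $S=\sum_{i,j}\ket i\!\bra j\ox S_{ij}$ and $\ket\psi=\sum_j\ket j\ket{\psi_j}$. Let $\ket v=\sum_i\ket i\ket{v_i}$ be a vector in $RG$, and put $e_{ij}=(\1^E\ox\bra{v_i})\ket{\psi_j}\in E$. Since $\sum_{i,j}S_{ij}S_{ij}^\dagger=\tr_RS^2$, we have
\[
\bra v\ph^{RG}\ket v=\Big\|\sum_{i,j}S_{ij}e_{ij}\Big\|^2\le a\sum_{i,j}\|e_{ij}\|^2=a\sum_i\bra{v_i}\psi^G\ket{v_i}=a\bra v\1\ox\psi^G\ket v.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:duality}]
Let $\tilde A$ be a copy of $A$. Choose a purification $\ket\Phi^{A\tilde A}\ket\theta^{E'F}$ of $\pi^A\ox\omega$, with $E'$ sufficiently large. By Uhlmann's theorem, the fidelity equals $|\bra\Phi\bra\theta V\ket\psi|$ for some isometry $V:E\to\tilde AE'$. Its square is at most
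\[
\tr\big[(\proj\Phi\ox\1^{E'})V\psi^{AE}V^\dagger\big]\le2^{n-k}\tr\big[(\proj\Phi\ox\1^{E'})(\1^A\ox V\sigma V^\dagger)\big]=2^{-k}.\qedhere
\]
\end{proof}

\section{An elementary quantum expander}\label{app:expander}

\begin{proof}[Proof of Lemma \ref{lem:expander}]
Write the Pauli operators on $r$ qubits as $X^aZ^b$, with $a,b\in\FF_2^r$. Let $\alpha(a)$ be the smallest $i\in\{1,\dots,r\}$ such that $a_i=1$. Let $\beta(b)$ be the smallest $i$ such that $b_{r+1-i}=1$. Both are taken to be $\infty$ for the zero vector.

Let $P$ be the set of the $w$ integers $p\in\{1,\dots,2w\}$ for which $r+1+p$ is odd. For $p\in P$, let $Q_p$ be the product of the controlled-$Z$ gates on all pairs $\{i,j\}$ with $i+j=r+1+p$. These pairs are disjoint, and $i\ne j$ by parity. Conjugation by $Q_p$ maps $X^aZ^b$ to $\pm X^aZ^{b+S_pa}$, where
\[
(S_pa)_{r+1-i}=a_{i+p},
\]
with the convention that $a_j=0$ for $j>r$. In particular,
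\begin{equation}\label{eq:shift}
\beta(S_pa)=\alpha(a)-p\qquad\text{if }2w<\alpha(a)<\infty .
\end{equation}

Let $\Gamma_1$ be the group generated by the $3w$ commuting involutions $Z_1,\dots,Z_{2w}$ and $Q_p$, $p\in P$. Let $\Gamma_2$ be its conjugate by the unitary that reverses the order of the qubits and applies a Hadamard gate to each of them. This conjugation permutes the Pauli operators up to sign and exchanges the values of $\alpha$ and $\beta$. Averaging over conjugation by $\Gamma_i$ is the orthogonal projection $\Pi_i$ onto the operators that commute with $\Gamma_i$. We let $V_g$ be the product of an element of $\Gamma_1$ and an element of $\Gamma_2$, where the $6w$ bits of $g$ select the generators. This family is efficient, and $\cT=\Pi_2\Pi_1$.

Let $O=\sum_{a,b}f(a,b)X^aZ^b$ be traceless and commute with $\Gamma_1$. Then $f(0,0)=0$. Commutation with $Z_1,\dots,Z_{2w}$ forces $f(a,b)=0$ unless $\alpha(a)>2w$. Commutation with the $Q_p$ forces $|f(a,\cdot)|$ to be constant on each coset of the span of $\{S_pa:p\in P\}$. Suppose that $2w<\alpha(a)<\infty$. By \eqref{eq:shift}, this span has $2^w$ elements, and each nonzero element $b$ has $\beta(b)<\alpha(a)$. So each coset contains at most one $b$ with $\beta(b)\ge\alpha(a)$. For $a=0$, the only such $b$ is $b=0$. We conclude that
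\[
\sum_{\beta(b)\ge\alpha(a)}|f(a,b)|^2\le2^{-w}\sum_{a,b}|f(a,b)|^2 .
\]
Symmetrically, a traceless operator $O'$ that commutes with $\Gamma_2$ has at most a fraction $2^{-w}$ of its squared Pauli coefficients on the set where $\alpha(a)\ge\beta(b)$. These two sets cover all pairs $(a,b)$. By the Cauchy--Schwarz inequality,
\[
|\tr O^\dagger O'|\le2\cdot2^{-w/2}\|O\|_2\|O'\|_2 .
\]
Both projections preserve the space of traceless operators, so $\Pi_2\Pi_1$ has norm at most $2^{1-w/2}$ on this space.
\end{proof}

\end{document}
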